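\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\PD}{\mathbb{S}^n_{++}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\innp}[2]{\left\langle #1,#2\right\rangle}

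\title{Exact Self-Concordance Constants and Linear Convergence\\ for Trace-Inverse Experiment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the criteria $\Tr(X^{-p})$ and $\log\Tr(X^{-p})$, $p>0$, of optimal experiment design.
To justify Frank-Wolfe methods inside branch-and-bound, Hendrych, Besançon and Pokutta stated that the first is self-concordant on $\{0\prec X\preceq\alpha I\}$, with a constant that grows with $\alpha$ and with the dimension.
We prove a stronger inequality, of order $2+2/(p+2)$, along every line of the whole positive definite cone. Its constant depends only on $p$, and both order and constant are optimal.
It yields all admissible orders and best constants on bounded matrices, and the exact self-concordance constant of $\log\Tr(X^{-p})$ at every point. This settles the two self-concordance conjectures of that paper.
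The key step is that, for every order $\nu\le3$, generalized self-concordance along lines passes from a scalar function to its trace function without loss.
Finally, both criteria are sharp on every node polytope, and Blended Pairwise Conditional Gradients converge linearly there at a rate independent of the starting point.
\end{abstract}

\section{Introduction}

The \emph{Optimal Experiment Design Problem (OEDP)} asks how to divide a budget among $m$ experiments in order to estimate $n$ parameters as accurately as possible.
A design determines an $n\times n$ information matrix $X$ and is rated by a convex function of it.
Standard choices are the D-criterion $-\log\det X$ and, for $p>0$,
\[
g(X)=\Tr(X^{-p}),\qquad k(X)=\log\Tr(X^{-p}).
\]
The case $p=1$ is the A-criterion.

\citet{hbp} solve the integer problem by branch-and-bound and treat the node relaxations with the \emph{Blended Pairwise Conditional Gradient (BPCG)} algorithm.
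The objectives blow up at singular matrices, so their analysis relies on generalized self-concordance and on sharpness.
Their self-concordance theorem (Section~3.2 there) says that $g$ has order $\nu=3$ on $\cD_\alpha=\{0\prec X\preceq\alpha I\}$, with constant
\begin{equation}\label{eq:old}
n^{1/4}\,\frac{(p+2)\,\alpha^{p/2}}{\sqrt{p(p+1)}}.
\end{equation}
They conjecture that a different order gives a tighter constant, and that $k$ is generalized self-concordant on some part of the cone.
Their sharpness theorem (Section~3.3 there) covers the convex hull of the nonsingular integer designs, which need not contain the solution of a relaxation.
Without a positive definite prior, their analysis therefore leaves open linear convergence for $g$, and convergence for $k$.

We answer each of these questions.
Section~\ref{sec:problem} fixes the setting. Sections~\ref{sec:gsc} and~\ref{sec:log} treat self-concordance, and Section~\ref{sec:sharp} treats sharpness and convergence.

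\subsection{Related work}

Self-concordance is due to \citet{nn} and its generalized form to \citet{std}, whose examples include the scalar function $t^{-p}$ with order $2+2/(p+2)$.
The closest result for matrices is that of \citet{ps}, who address a conjecture of Tunçel.
They show that a separable strongly self-concordant function of the eigenvalues is self-concordant as a function of the matrix, with a constant at most $22$ times larger.
After a modification of $t^{-p}$ beyond $\alpha$, this replaces $n^{1/4}$ in \eqref{eq:old} by $22$.
\citet{ft}, \citet{ckv} and \citet{hsf} construct barriers for epigraphs of trace functions. They assume operator monotonicity or operator convexity, which we do not need.

\citet{dsss} and \citet{cbp} analyze Frank-Wolfe methods for generalized self-concordant objectives.
Their linear rates use a positive lower bound for the Hessian on the initial sublevel set, whereas the Hessian in the design variables is singular once $m>n(n+1)/2$.
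\citet{bs} handle this kind of degeneracy for smooth objectives through Hoffman's bound.
\citet{zhao} proves global linear convergence for logarithmically homogeneous self-concordant barriers, which covers the D-criterion but neither $g$ nor $k$.
For the A-criterion on the simplex, \citet{ahi} proves local linear convergence.

\subsection{Contribution}

\paragraph{Optimal orders and constants.}
Theorem~\ref{th:main} replaces \eqref{eq:old} by an inequality along lines that involves neither $n$ nor $\alpha$.
It implies \eqref{eq:old} without the factor $n^{1/4}$, and the resulting constant is the best possible.
The conjectured better order thus exists along lines, which is the form needed for Frank-Wolfe steps.
In the two-direction definition of \citet{std}, we show that no order below $3$ is possible.

\paragraph{Lossless transfer to trace functions.}
Theorem~\ref{th:transfer} lowers the factor $22$ of \citet{ps} to $1$ and covers all orders $\nu\le3$. This range cannot be enlarged.

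\paragraph{The logarithmic criterion.}
Theorem~\ref{th:log} gives the self-concordance constant of $k$ in closed form.
The function is self-concordant exactly on the sets of bounded condition number, and it has no order at all on $\cD_\alpha$.

\paragraph{Linear convergence at every node.}
Theorems~\ref{th:sharp} and~\ref{th:bpcg} give sharpness and a linear rate for both criteria, all $p>0$ and all node polytopes.
The proofs follow the established scheme for Frank-Wolfe methods on polytopes.
The additional points are an explicit step size and a contraction factor that does not deteriorate for nearly singular starting designs.

\subsection{Notation}

We write $\Sn$ and $\PD$ for the symmetric and the positive definite $n\times n$ matrices, $\norm{\cdot}_F$ for the Frobenius norm, and $E_{ij}$ for the matrix units.
The condition number is $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$.
For a convex function $\Phi$ that is clear from the context, $\norm{H}_X^2=D^2\Phi(X)[H,H]$.
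The first and second divided differences of a scalar function $\psi$ are $\psi[x,y]$ and $\psi[x,y,z]$, extended by continuity to repeated arguments.
Vectors are set in bold.

\section{The trace-inverse design problems}\label{sec:problem}

Let the rows of $A\in\R^{m\times n}$ be the experiments, and let $C\succeq0$ be the prior information. A design $\vx\in\R^m_{\ge0}$ has the information matrix
\[
X(\vx)=C+A^\intercal\diag(\vx)A.
\]
\citet{hbp} call the cases $C=0$ and $C\succ0$ the \emph{Optimal Problem} and the \emph{Fusion Problem}.
We abbreviate $g(\vx)=g(X(\vx))$ and $k(\vx)=k(X(\vx))$, with value $+\infty$ if $X(\vx)$ is singular. The relaxations are
\[
\min_{\vx\in\cQ}g(\vx)\qquad\text{and}\qquad\min_{\vx\in\cQ}k(\vx).
\]
At a branch-and-bound node, $\cQ$ is a scaled simplex intersected with a box.
We allow any polytope $\cQ\subset\R^m_{\ge0}$ that has more than one point and contains a design with $X(\vx)\succ0$.
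Since $g$ is lower semicontinuous, it attains its minimum $g^*$.
Both problems have the same solution set $\Omega^*$, and the minimum of $k$ is $k^*=\log g^*$.

\section{Properties of the objectives and convergence rates}

\subsection{Generalized self-concordance}\label{sec:gsc}

\begin{definition}[Generalized self-concordance, \citealp{std}]
Let $\nu>0$ and $M\ge0$. A convex $C^3$ function $\Phi$ is \emph{$(M,\nu)$-generalized self-concordant (GSC)} on a subset $\cD$ of its domain if
\begin{equation}\label{eq:gsc}
|D^3\Phi(X)[U,U,V]|\le M\norm{U}_X^2\norm{V}_X^{\nu-2}\norm{V}_F^{3-\nu}
\end{equation}
for all $X\in\cD$ and all nonzero $U,V\in\Sn$. We call it \emph{$(M,\nu)$-GSC along lines} if this holds for $U=V=H$, that is,
\begin{equation}\label{eq:line}
|D^3\Phi(X)[H,H,H]|\le M\norm{H}_X^{\nu}\norm{H}_F^{3-\nu}.
\end{equation}
\end{definition}

A symmetric trilinear form on a Euclidean space attains its norm at three equal arguments \citep[Appendix~1]{nn}.
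Hence the two notions agree for $\nu=3$, where one speaks of \emph{self-concordance}.
Our main theorem shows that they differ for smaller orders.

\begin{theorem}\label{th:main}
Let $p,\alpha>0$ and put
\[
\nu_p=2+\frac{2}{p+2},\qquad \mu=\frac{p(p+1)}{\alpha^{p+2}},\qquad M(\nu)=\frac{p+2}{\alpha}\,\mu^{1-\nu/2}.
\]
\begin{enumerate}
\item[(a)] On all of $\PD$, the function $g$ is GSC along lines with order $\nu_p$ and constant
\[
M(\nu_p)=\frac{p+2}{(p(p+1))^{1/(p+2)}}.
\]
No other order and no smaller constant is possible.
\item[(b)] On $\cD_\alpha$, it is GSC along lines with order $\nu$ if and only if $\nu\ge\nu_p$. The least constant is $M(\nu)$.
\item[(c)] Let $n\ge2$. On $\cD_\alpha$, it is GSC with order $\nu$ in the sense of \eqref{eq:gsc} if and only if $\nu\ge3$. The least constant is again $M(\nu)$.
\end{enumerate}
In particular, the self-concordance constant of $g$ on $\cD_\alpha$ equals $(p+2)\alpha^{p/2}/\sqrt{p(p+1)}$ in every dimension.
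\end{theorem}

We derive Theorem~\ref{th:main} from a statement about arbitrary trace functions.
Let $J$ be an open interval, $\varphi\in C^3(J)$ and $\psi=\varphi'$, and let $\Phi(X)=\Tr\varphi(X)$ for $X$ with spectrum in $J$.
In an orthonormal basis with $X=\diag(\lambda_1,\dots,\lambda_n)$,
\begin{align}
D^2\Phi(X)[H,H]&=\sum_{i,j}\psi[\lambda_i,\lambda_j]\,H_{ij}^2,\label{eq:d2}\\
D^3\Phi(X)[H,H,H]&=2\sum_{i,j,l}\psi[\lambda_i,\lambda_j,\lambda_l]\,H_{ij}H_{jl}H_{li}.\label{eq:d3}
\end{align}
These formulas are classical, see Appendix~\ref{app:der}. The next lemma compares their coefficients.

\begin{lemma}\label{lm:dd}
Let $\psi\in C^2(J)$ satisfy $\psi'>0$ and $|\psi''|\le M(\psi')^{3/2}$. Then for all $x,y,z\in J$,
\[
2\,|\psi[x,y,z]|\le M\sqrt{\psi[x,y]\,\psi[y,z]\,\psi[x,z]}.
\]
\end{lemma}

\begin{proof}
By symmetry and continuity we may assume $x<y<z$. After translations, $y=0$ and $\psi(0)=0$.
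Put $a_1=\psi[x,0]$, $a_2=\psi[0,z]$ and $a_3=\psi[x,z]$, which are positive, and $b=\psi[x,0,z]=(a_2-a_1)/(z-x)$.

We interpolate $\psi$ by a fractional linear function.
Let $\ell$ be affine with $\ell(x)=1/a_1$ and $\ell(z)=1/a_2$. It is positive on $[x,z]$ and has slope $-b/(a_1a_2)$.
The function $r(t)=t/\ell(t)$ agrees with $\psi$ at $x$, $0$ and $z$. Moreover,
\[
r'(t)=\frac{\ell(0)}{\ell(t)^2},\qquad a_3=r[x,z]=\frac{\ell(0)}{\ell(x)\ell(z)}=\ell(0)\,a_1a_2 .
\]
Thus $(r')^{-1/2}=\ell/\sqrt{\ell(0)}$ is affine with slope $-b/\sqrt{a_1a_2a_3}$.

By Rolle's theorem, $\psi'=r'$ at a point of $(x,0)$ and at a point of $(0,z)$.
The slope above is therefore a difference quotient of $(\psi')^{-1/2}$.
By assumption this function is Lipschitz with constant $M/2$, which proves the claim.
\end{proof}

\begin{theorem}\label{th:transfer}
Let $0<\nu\le3$, and let $\varphi\in C^3(J)$ satisfy $\varphi''>0$ and $|\varphi'''|\le M(\varphi'')^{\nu/2}$.
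Then, for every $n$, the function $\Phi(X)=\Tr\varphi(X)$ is $(M,\nu)$-GSC along lines on the matrices with spectrum in $J$.
\end{theorem}

\begin{proof}
First let $\nu=3$. Take $X$ diagonal and define the symmetric matrix $W$ by $W_{ij}=\sqrt{\psi[\lambda_i,\lambda_j]}\,|H_{ij}|$.
By \eqref{eq:d2}, $\norm{W}_F=\norm{H}_X$. By \eqref{eq:d3} and Lemma~\ref{lm:dd},
\[
|D^3\Phi(X)[H,H,H]|\le M\sum_{i,j,l}W_{ij}W_{jl}W_{li}=M\Tr(W^3)\le M\norm{W}_F^3 .
\]

Now let $\nu<3$ and $\theta=\nu/3$.
A strongly convex GSC function of such an order is self-concordant \citep{std}. We use this idea with a quadratic term fitted to the direction.
Fix $X$ and $H$. By homogeneity we may assume $\norm{H}_F=1$. Put
\[
s=\norm{H}_X^2>0,\qquad c=\theta s^{\theta-1},\qquad \tilde\varphi(t)=c\,\varphi(t)+\tfrac12(1-\theta)s^\theta t^2 .
\]
The concave function $u^\theta$ lies below its tangent $cu+(1-\theta)s^\theta$ at $u=s$.
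Hence $\tilde\varphi''\ge(\varphi'')^\theta$, and
\[
|\tilde\varphi'''|\le cM(\varphi'')^{3\theta/2}\le cM(\tilde\varphi'')^{3/2}.
\]
At $X$ and in direction $H$, the second derivative of $\Tr\tilde\varphi$ is $cs+(1-\theta)s^\theta=s^\theta$.
Its third derivative is $c\,D^3\Phi(X)[H,H,H]$. The case $\nu=3$, applied to $\tilde\varphi$, gives
\[
|D^3\Phi(X)[H,H,H]|\le Ms^{3\theta/2}=M\norm{H}_X^\nu .\qedhere
\]
\end{proof}

\begin{remark}
For $\nu>3$ there is no transfer, whatever the constant.
Take $\varphi''(t)=t^{-2/(\nu-2)}$ on $(0,\infty)$, which has order $\nu$. Let $X=\diag(1,L)$ and $H=\diag(1,L^{1/(\nu-2)})$.
Then $\norm{H}_X^2=2$ and the left side of \eqref{eq:line} is at least $2/(\nu-2)$, while the right side tends to $0$ as $L\to\infty$.
\end{remark}

For $\varphi(t)=t^{-p}$, formula \eqref{eq:d2} and the mean value theorem give
\begin{equation}\label{eq:hess}
\frac{p(p+1)}{\lambda_{\max}(X)^{p+2}}\norm{H}_F^2\le D^2g(X)[H,H]\le\frac{p(p+1)}{\lambda_{\min}(X)^{p+2}}\norm{H}_F^2 .
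\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bounds.}
The function $\varphi(t)=t^{-p}$ satisfies $|\varphi'''|=M(\nu_p)(\varphi'')^{\nu_p/2}$ on $(0,\infty)$.
Theorem~\ref{th:transfer} gives the inequality in (a).
On $\cD_\alpha$ we have $\norm{H}_X/(\sqrt\mu\norm{H}_F)\ge1$ by \eqref{eq:hess}.
Multiplying the bound in (a) by this quotient to the power $\nu-\nu_p\ge0$ gives the inequality in (b).
Its case $\nu=3$ is equivalent to \eqref{eq:gsc} with $\nu=3$.
Multiplying that bound by the same quotient for $V$, to the power $\nu-3\ge0$, gives the inequality in (c).

\emph{Lower bounds along lines.}
For $X=tI$ and $H=E_{11}$,
\[
\frac{|D^3g(X)[H,H,H]|}{\norm{H}_X^\nu\norm{H}_F^{3-\nu}}=M(\nu)\left(\frac t\alpha\right)^{(p+2)(\nu-\nu_p)/2}.
\]
This is bounded on $(0,\alpha]$ only if $\nu\ge\nu_p$, and on $(0,\infty)$ only if $\nu=\nu_p$.
The choice $t=\alpha$ shows that none of the constants can be lowered.

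\emph{Orders below $3$ in (c).}
Let $X=\diag(\varepsilon,\alpha,\dots,\alpha)$ with $0<\varepsilon<\alpha$, and let $V=E_{12}+E_{21}$.
Put $a=\psi[\varepsilon,\alpha]$, where $\psi(t)=-pt^{-p-1}$. Then $a\to\infty$ as $\varepsilon\to0$.
For $U=E_{22}+\tau V$, formula \eqref{eq:d3} reads
\[
D^3g(X)[U,U,U]=\psi''(\alpha)+6\tau^2\,\psi[\varepsilon,\alpha,\alpha],\qquad \psi[\varepsilon,\alpha,\alpha]=\frac{\mu-a}{\alpha-\varepsilon}.
\]
Differentiating in $\tau$ yields $D^3g(X)[U,U,V]=4\tau(\mu-a)/(\alpha-\varepsilon)$.
Choose $\tau=a^{-1/2}$. Then $\norm{U}_X^2=\mu+2$, $\norm{V}_X^2=2a$ and $\norm{V}_F^2=2$.
As $\varepsilon\to0$, the left side of \eqref{eq:gsc} is asymptotic to $4\sqrt a/\alpha$, and the right side is a constant times $a^{(\nu-2)/2}$.
Hence $\nu\ge3$.
\end{proof}

\subsection{The logarithmic criterion}\label{sec:log}

The function $k$ is not of the form $\Tr\varphi(X)$. However, homogeneity and the exact constant for $g$ determine its constant
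\[
M_k(X):=\max_{H\ne0}\frac{|D^3k(X)[H,H,H]|}{D^2k(X)[H,H]^{3/2}} .
\]

\begin{theorem}\label{th:log}
Let $n\ge2$ and $p>0$.
\begin{enumerate}
\item[(a)] For $X\in\PD$ put
\[
R=\lambda_{\max}(X)^p\Tr(X^{-p})-1,\qquad
\xi=\frac{p+2}{\sqrt{p+1}}\Big(\sqrt R-\frac1{\sqrt R}\Big),\qquad
q=\frac{\xi+\sqrt{\xi^2+16}}4 .
\]
The Hessian of $k$ at $X$ is positive definite, and $M_k(X)=2\sqrt{(1+q^2)/p}$.
\item[(b)] The function $k$ is self-concordant on a set $\cD\subseteq\PD$ if and only if $\kappa(X)$ is bounded on $\cD$.
On the cone $\{\kappa(X)\le\kappa\}$, the least constant is the value in (a) for $R=(n-1)\kappa^p$.
\item[(c)] There are no $\alpha,\nu>0$ for which $k$ is GSC with order $\nu$ on $\cD_\alpha$, even along lines.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $g=g(X)$ and note that $R\ge n-1\ge1$.
Call $V$ \emph{normalized} if $Dg(X)[V]=0$ and $D^2g(X)[V,V]=p(p+1)g$. For such $V$, define $\zeta=\zeta(V)$ by
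\[
g(X+sV)=g\cdot\Big(1+\frac{p(p+1)}2s^2-\frac{p(p+1)(p+2)}6\,\zeta s^3+O(s^4)\Big).
\]
Since $Dg(X)[X]=-pg\ne0$, every direction can be written as $H=cX+dV$ with $V$ normalized.
Homogeneity gives $g(X+tH)=(1+ct)^{-p}\,g\big(X+\frac{dt}{1+ct}V\big)$.
Expanding this expression and its logarithm in $t$, we find $Dg(X)[H]=-pgc$ and
\begin{align}
D^2g(X)[H,H]&=p(p+1)\,g\,(c^2+d^2),\notag\\
-D^3g(X)[H,H,H]&=p(p+1)(p+2)\,g\,(c^3+3cd^2+\zeta d^3),\notag\\
D^2k(X)[H,H]&=pc^2+p(p+1)d^2,\label{eq:k2}\\
-D^3k(X)[H,H,H]&=2pc^3+6p(p+1)cd^2+p(p+1)(p+2)\zeta d^3.\label{eq:k3}
\end{align}
By \eqref{eq:k2}, the Hessian of $k$ is positive definite.

We claim that the maximum of $|\zeta(V)|$ over normalized $V$ is $R^{1/2}-R^{-1/2}$.
For $X=I$, this is the classical bound of \citet{wil} on the skewness of $n$ numbers.
In general, apply Theorem~\ref{th:main} with $\nu=3$ and $\alpha=\lambda_{\max}(X)$ to $H=cX+V$. It gives
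\[
c^3+3c+\zeta\le\sqrt{1+R}\,(1+c^2)^{3/2}\qquad\text{for all }c\in\R .
\]
At $c=R^{-1/2}$ the right side equals $R^{1/2}+2R^{-1/2}+R^{-3/2}$, so $\zeta\le R^{1/2}-R^{-1/2}$.
Replacing $V$ by $-V$ bounds $-\zeta$.
For equality, take $H=\lambda_{\max}(X)\mathbf{u}\mathbf{u}^\intercal$, where $\mathbf{u}$ is a unit eigenvector for the largest eigenvalue.
With $w=1/(1+R)$ we have $g(X+tH)=g\cdot(1-w+w(1+t)^{-p})$, and therefore
\[
c=c^2+d^2=c^3+3cd^2+\zeta d^3=w .
\]
It follows that $|\zeta|=(1-2w)/\sqrt{w(1-w)}=R^{1/2}-R^{-1/2}$, as claimed.

Substitute $s=\sqrt p\,c$ and $r=\sqrt{p(p+1)}\,d$ in \eqref{eq:k2} and \eqref{eq:k3}. By the claim,
\[
\sqrt p\,M_k(X)=\Theta:=\max_{s^2+r^2=1}\big(2s^3+6sr^2+\xi r^3\big).
\]
The point $s=r=1/\sqrt2$ shows that $\Theta\ge2\sqrt2$. Since $\xi\ge0$, there is thus a maximizer with $r>0$.
By Euler's identity, the gradient of the cubic at this point is $3\Theta(s,r)$. This means $\Theta s=2$ and $4s+\xi r=\Theta$.
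For $q=r/s>0$ we obtain $4+\xi q=2(1+q^2)$ and $\Theta=2\sqrt{1+q^2}$, which proves (a).

(b) The value in (a) increases to infinity with $R$.
Moreover $\kappa(X)^p\le R\le(n-1)\kappa(X)^p$, with equality on the right for $X=\diag(1,\dots,1,\kappa)$.

(c) Let $X=\diag(\varepsilon,\alpha,\dots,\alpha)$, $H=X_{ii}E_{ii}$ and $w=X_{ii}^{-p}/g(X)$.
Differentiating $\log(1-w+w(1+t)^{-p})$ gives
\begin{align*}
D^2k(X)[H,H]&=pw\,(p+1-pw),\\
-D^3k(X)[H,H,H]&=pw\,\big((p+1)(p+2)-3p(p+1)w+2p^2w^2\big).
\end{align*}
Let $\varepsilon\to0$.
For $i=1$ we have $w\to1$, so these quantities tend to $p$ and $2p$, while $\norm{H}_F\to0$. Hence \eqref{eq:line} forces $\nu\ge3$.
For $i=n$ both quantities are of exact order $w\to0$, while $\norm{H}_F=\alpha$. Hence \eqref{eq:line} forces $\nu\le2$.
\end{proof}

The conjecture of \citet{hbp} on $k$ leaves the set unspecified.
Part (b) identifies the sets on which it holds with $\nu=3$, and part (c) shows that it fails on the set used for $g$.
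We therefore obtain the convergence guarantee for $k$ through $g$.

\subsection{Sharpness and linear convergence}\label{sec:sharp}

A function is \emph{sharp with exponent $1/2$} on $\cQ$ if its primal gap is at least a positive multiple of $\dist(\vx,\Omega^*)^2$.
As in \citet{bs} and \citet{hbp}, we combine strong convexity in $X$ with Hoffman's bound.
The lower bound in \eqref{eq:hess} does not involve $\lambda_{\min}$, so nearly singular designs need not be excluded.

\begin{theorem}\label{th:sharp}
There is a $\sigma>0$ such that for all $\vx\in\cQ$,
\[
g(\vx)-g^*\ge\sigma\dist(\vx,\Omega^*)^2,\qquad
k(\vx)-k^*\ge\min\Big\{\frac{\sigma}{2g^*},\frac1{\diam(\cQ)^2}\Big\}\dist(\vx,\Omega^*)^2 .
\]
\end{theorem}

\begin{proof}
Let $\alpha=\max_{\vx\in\cQ}\lambda_{\max}(X(\vx))$, and let $X^*$ be the information matrix of a minimizer.
By \eqref{eq:hess} and first-order optimality,
\[
g(\vx)-g^*\ge\frac\mu2\norm{X(\vx)-X^*}_F^2\qquad\text{for all }\vx\in\cQ.
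\]
In particular, $\Omega^*=\{\vx\in\cQ\mid X(\vx)=X^*\}$.
By \citet{hof}, the distance to the solution set of a feasible linear system is at most a constant times the residual.
Thus $\norm{X(\vx)-X^*}_F\ge\eta\dist(\vx,\Omega^*)$ on $\cQ$ for some $\eta>0$, and we take $\sigma=\mu\eta^2/2$.

If $k(\vx)-k^*\le1$, then $g(\vx)-g^*=g^*(e^{k(\vx)-k^*}-1)\le2g^*(k(\vx)-k^*)$, and the second bound follows from the first.
Otherwise it follows from $\dist(\vx,\Omega^*)\le\diam(\cQ)$.
\end{proof}

Theorem~\ref{th:main}(a) provides a step size that needs neither a line search nor a domain test.
The integration below is that of \citet{std}, and steps of this kind were brought to Frank-Wolfe methods by \citet{dsss}.

\begin{lemma}\label{lm:step}
Let $X\in\PD$ and $H\in\Sn$ with $G:=-Dg(X)[H]>0$. Put
\begin{equation}\label{eq:step}
b=D^2g(X)[H,H],\qquad
\beta=\left(\frac{b\norm{H}_F^p}{p(p+1)}\right)^{1/(p+2)},\qquad
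\hat\gamma=\frac{G}{b+(p+2)\beta G}.
\end{equation}
For $0\le\gamma\le\hat\gamma$, the matrix $X+\gamma H$ is positive definite.
On this interval $u(\gamma)=g(X+\gamma H)$ is strictly decreasing, and $u(\gamma)\le u(0)-\gamma G/2$.
\end{lemma}

\begin{proof}
As long as $X+\gamma H\succ0$, Theorem~\ref{th:main}(a) bounds the absolute value of the derivative of $(u'')^{-1/(p+2)}$ by $\beta b^{-1/(p+2)}$.
Hence $u''(\gamma)\le b(1-\beta\gamma)^{-p-2}$ for such $\gamma\in[0,1/\beta)$.
Since $g$ tends to infinity at the boundary of the cone, $X+\gamma H$ stays positive definite on all of $[0,1/\beta)$.
This interval contains $\hat\gamma$.

For $\gamma\le\hat\gamma$, Bernoulli's inequality gives $(1-\beta\gamma)^{p+2}\ge1-(p+2)\beta\hat\gamma=b\hat\gamma/G$.
Therefore $u''\le G/\hat\gamma$ and $u'(\gamma)\le-G(1-\gamma/\hat\gamma)$. One more integration finishes the proof.
\end{proof}

We recall BPCG \citep{ttp}.
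The iterate $\vx_t$ is a convex combination, with positive weights, of an active set $\cS_t$ of vertices.
Let $\vc$ be the gradient at $\vx_t$.
Let $\va$ and $\vs$ maximize and minimize $\innp{\vc}{\cdot}$ over $\cS_t$, and let the vertex $\vw$ minimize it over $\cQ$.
\begin{itemize}
\item If $\innp{\vc}{\va-\vs}\ge\innp{\vc}{\vx_t-\vw}$, the method takes a \emph{pairwise step}: $\vd=\vs-\va$, and $\gamma_{\max}$ is the weight of $\va$.
\item Otherwise it takes a \emph{Frank-Wolfe step}: $\vd=\vw-\vx_t$ and $\gamma_{\max}=1$.
\end{itemize}
It then sets $\vx_{t+1}=\vx_t+\gamma_t\vd$ with $\gamma_t\in[0,\gamma_{\max}]$. Once a minimizer is reached, it stays there.
By the \emph{explicit step} we mean $\gamma_t=\min\{\hat\gamma,\gamma_{\max}\}$, with $\hat\gamma$ from \eqref{eq:step} for $X=X(\vx_t)$ and $H=A^\intercal\diag(\vd)A$.

\begin{theorem}\label{th:bpcg}
Let $\delta$ be the pyramidal width of $\cQ$, let $\Delta$ be the Frobenius diameter of $X(\cQ)$, and let $\sigma$ be as in Theorem~\ref{th:sharp}. Put
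\[
\omega=\frac{\Delta\,(g^*)^{1/p}}{\min\{1,p\}},\qquad
K=p(p+1)\,\omega^2\Big(1+\frac{4g^*}{\delta^2\sigma}\Big)+(p+2)\,\omega,\qquad
\rho=\frac1{2\max\{1,K\}}.
\]
Run BPCG on $g$ or on $k$, with exact line search or with the explicit step, from any $\vx_0\in\cQ$ with $X(\vx_0)\succ0$. Then for all $t\ge0$,
\[
g^*\cdot\big(k(\vx_t)-k^*\big)\le g(\vx_t)-g^*\le(1-\rho)^{(t-|\cS_0|+1)/2}\,\big(g(\vx_0)-g^*\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:bpcg}.
The factor $\rho$ depends on the data and on the polytope, but not on $\vx_0$.
Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Property & \citet{hbp} & This paper\\
\midrule
$g$, order $3$ on $\cD_\alpha$ & $n^{1/4}M(3)$ & $M(3)$, optimal\\
$g$, better order & conjectured & $\nu_p$ along lines, on all of $\PD$\\
$k$, self-concordance & conjectured & exactly when $\kappa(X)$ is bounded\\
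Sharpness of $g$ and $k$ & hull of nonsingular integer designs & every node polytope\\
BPCG on $g$, $C=0$ & linear rate not guaranteed & linear rate\\
BPCG on $k$, $C=0$ & convergence conjectured & linear rate\\
\bottomrule
\end{tabular}
\caption{Guarantees for the trace-inverse criteria, for all $p>0$.}
\label{tab}
\end{table}

\section{Conclusion}

Along lines, $\Tr(X^{-p})$ has the same generalized self-concordance orders and constants as the scalar function $t^{-p}$.
The matrix setting costs something only in the two-direction inequality, where it rules out all orders below $3$.
The exact constant for $\Tr(X^{-p})$ determines the one for its logarithm, and BPCG converges linearly for both criteria at every node.
We do not claim that the contraction factor is optimal, and we have not compared the explicit step with line searches numerically.

\appendix

\section{Derivatives of trace functions}\label{app:der}

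For a polynomial $\varphi$ we have $\frac{d}{dt}\Phi(X+tH)=\Tr(\psi(X+tH)H)$.
At a diagonal $X$, the Daleckii--Krein formulas \citep[Section~V.3]{bha} state that
\[
\psi(X+tH)_{il}=\psi(X)_{il}+t\,\psi[\lambda_i,\lambda_l]H_{il}+t^2\sum_j\psi[\lambda_i,\lambda_j,\lambda_l]H_{ij}H_{jl}+O(t^3).
\]
This gives \eqref{eq:d2} and \eqref{eq:d3}.
A general $\varphi\in C^3(J)$ is a $C^3$ limit of polynomials on each compact subinterval.
The divided differences converge uniformly there, and so do the trace functions and their first three derivatives.
Hence $\Phi$ is $C^3$ and the formulas remain valid.

\begin{remark}
The derivation of \eqref{eq:old} in \citet{hbp} uses $p(p+1)\Tr(X^{-p}HX^{-1}HX^{-1})$ as the second derivative of $g$.
This is correct if $p=1$ or if $X$ and $H$ commute, but not in general.
For $p=2$ and eigenvalues $x,y$, its symmetrized coefficient is $3(x^2+y^2)/(xy)^3$, whereas \eqref{eq:d2} gives $2(x^2+xy+y^2)/(xy)^3$.
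We do not use that expression. Theorem~\ref{th:main} confirms that the bound \eqref{eq:old} is valid for all $p>0$.
\end{remark}

\section{Linear convergence of BPCG}\label{app:bpcg}

We use the following property of the pyramidal width $\delta>0$ of a polytope $\cQ$ \citep{lj,braun}.
If $\vx$ is a convex combination with positive weights of a set $\cS$ of vertices, then for all $\vc\in\R^m$ and all $\vy\in\cQ\setminus\{\vx\}$,
\begin{equation}\label{eq:pw}
\max_{\va\in\cS}\innp{\vc}{\va}-\min_{\vw\in\cQ}\innp{\vc}{\vw}\ge\delta\,\frac{\innp{\vc}{\vx-\vy}}{\norm{\vx-\vy}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:bpcg}]
The gradient of $k$ is a positive multiple of that of $g$, and the two functions have the same minimizers on every segment.
A run on $k$ is therefore also a run on $g$.
The first inequality of the theorem is $\log z\le z-1$, so it remains to treat $g$.

Fix a nonoptimal iterate $\vx$ with $X(\vx)\succ0$ and a nearest point $\vx^*\in\Omega^*$. Write
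\[
g=g(\vx),\quad h=g-g^*,\quad \vc=\nabla g(\vx),\quad \Gamma=\innp{\vc}{\vx-\vx^*}\ge h,\quad G=-\innp{\vc}{\vd}.
\]

\emph{The slope.}
By the choice of direction, $G$ is the larger of $\innp{\vc}{\va-\vs}$ and $\innp{\vc}{\vx-\vw}$.
As in \citet{ttp}, the inequality $\innp{\vc}{\vs}\le\innp{\vc}{\vx}$ gives $2G\ge\innp{\vc}{\va-\vw}$.
With \eqref{eq:pw} and Theorem~\ref{th:sharp}, we obtain
\begin{equation}\label{eq:slope}
G\ge\Gamma,\qquad G^2\ge\frac{\delta^2\sigma}{4h}\,\Gamma^2 .
\end{equation}

\emph{The curvature.}
The function $g^{-1/p}$ is a positive multiple of the matrix mean of order $-p$, and is therefore concave \citep[Chapter~6]{puk}.
Its tangent inequality at $\vx$ reads $\theta\le1+\Gamma/(pg)$, where $\theta=(g/g^*)^{1/p}\ge1$.
Since $h=g\,(1-\theta^{-p})$ and $1-\theta^{-p}\le\max\{1,p\}(1-\theta^{-1})$, we get
\[
\Gamma\ge pg\,\theta\,(1-\theta^{-1})\ge\min\{1,p\}\,\theta h .
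\]
Equivalently, $\Delta g^{1/p}\le\omega\Gamma/h$.
The direction $H=A^\intercal\diag(\vd)A$ satisfies $\norm{H}_F\le\Delta$, and $1/\lambda_{\min}(X(\vx))\le g^{1/p}$.
By \eqref{eq:hess}, the quantities in \eqref{eq:step} thus satisfy
\[
b\le p(p+1)\,g\,\Big(\frac{\omega\Gamma}{h}\Big)^2,\qquad \beta\le\Delta g^{1/p}\le\frac{\omega\Gamma}{h}.
\]
Using $g=h+g^*$ and \eqref{eq:slope}, we conclude that
\begin{equation}\label{eq:K}
\frac{h}{\hat\gamma G}=\frac{hb}{G^2}+(p+2)\frac{h\beta}{G}
\le p(p+1)\,\omega^2\,\frac{(h+g^*)\Gamma^2}{hG^2}+(p+2)\,\omega\le K .
\end{equation}

\emph{The decrease.}
By Lemma~\ref{lm:step}, both step rules keep the information matrix positive definite.
Both choose $\gamma_t\ge\min\{\hat\gamma,\gamma_{\max}\}$ and decrease $g$ by at least $\min\{\hat\gamma,\gamma_{\max}\}\,G/2$.
Call a pairwise step with $\gamma_t=\gamma_{\max}$ a \emph{drop step}.
In every other pairwise step we have $\hat\gamma<\gamma_{\max}$, and in a Frank-Wolfe step we have $\gamma_{\max}=1$.
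By \eqref{eq:K} and $G\ge h$, each step that is not a drop step therefore decreases $g$ by at least
\[
\tfrac12\min\{\hat\gamma G,\,G\}\ge\rho h .
\]

\emph{Counting steps.}
A drop step removes a vertex from the active set and does not increase $g$.
Only Frank-Wolfe steps add vertices, at most one each.
Since the active set is never empty, at least $(t-|\cS_0|+1)/2$ of the first $t$ steps are not drop steps, unless a minimizer has already been reached.
This proves the theorem.
\end{proof}

\end{document}
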